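\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\vspace{0.1in}}
\def\pf{\noindent{\bf Proof:}~}
\def\eop{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\sc The Average and Typical Rate of Convergence of Exact Line Search Gradient Descent for Arbitrary Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract:}
On a convex quadratic, the rate of convergence (ROC) of gradient descent with exact line search depends on the seed vector. T.~Yu proved that, as the condition number $\kappa$ of the Hessian grows, the average ROC tends to $0$ if there are only two distinct eigenvalues, and to $1$ if a third one stays away from the extremes. We treat all spectra, in any fixed dimension. We give an explicit function $\chi$ of the spectrum such that the average ROC tends to $0$ \emph{if and only if} $\chi\to0$, and to $1$ \emph{if and only if} $\chi\to\infty$. For a single intermediate eigenvalue, the transition occurs at normalized distance $\kappa^{-3/2}$ from the ends of the spectrum, far inside the distance $\kappa^{-1}$ that governs the essential best case ROC.

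We also determine how fast or slow the method is. For a random seed, the asymptotic number of iterations per digit of accuracy is $\kappa^{E+o(1)}$, where $E$ is computed by a min-plus version of Akaike's dynamical system. In dimension three we solve this system. For the eigenvalues $1,\kappa^{-\gamma},\kappa^{-1}$, the exponent is found by expanding $2/\gamma-1$ as a continued fraction up to its first odd partial quotient.

\section{Introduction}
Gradient descent (GD) with exact line search has a reputation for needing about $\kappa$ iterations per digit of accuracy on a problem with condition number $\kappa$. In the worst case the reputation is deserved. For a randomly chosen seed the matter is less clear. Akaike \cite{Akaike} showed that the iterates settle into a zigzag whose shape fixes the rate of convergence (ROC), but that shape is the outcome of infinitely many steps of a nonlinear map.

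Yu \cite{Yu} showed that the eigenvalues between the smallest and the largest are decisive. Without them, ill-conditioning makes the method arbitrarily fast on average. With one of them well inside the spectrum, it makes the method slow for almost every seed. These two statements leave out the spectra whose intermediate eigenvalues approach the ends as $\kappa$ grows, including examples as simple as $(\kappa,2,1)$. This paper determines what happens for all of them.

\subsection{Background materials}
The ROC is unaffected by rigid motions and by scaling the objective, so we take
\[
f(x)=\tfrac12x^TAx,\qquad A={\rm diag}(\lambda),\qquad 1=\lambda_1\ge\dots\ge\lambda_n=a=1/\kappa,\qquad 0<a<1 .
\]
Repeated eigenvalues are allowed. From a seed $x^{(0)}=x$, the method generates
\[
x^{(k+1)}=x^{(k)}-\frac{(x^{(k)})^TA^2x^{(k)}}{(x^{(k)})^TA^3x^{(k)}}\,Ax^{(k)} .
\]
Write $\|x\|_A^2=x^TAx$, and let $\mu$ be the uniform probability measure on $\bS^{n-1}$. As in \cite{Yu}, the \textbf{ROC} and the \textbf{average ROC} are
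\[
\rho^\ast(x,\lambda)=\limsup_{k\to\infty}\|x^{(k)}\|_A^{1/k},\qquad
\overline\rho(\lambda)=\int_{\bS^{n-1}}\rho^\ast(x,\lambda)\,d\mu(x).
\]
To resolve rates near $0$ and near $1$ at the same time, we use the \textbf{iteration count}
\[
Z=Z(x,\lambda):=\frac{(\rho^\ast)^2}{1-(\rho^\ast)^2}.
\]
The name is justified because, asymptotically, it takes $1/\log(1+1/Z)\in[Z,Z+\frac12]$ iterations to decrease $\log f$ by one.

Let $\beta:=\max_i(1-\lambda_i)(\lambda_i-a)$. In this notation, the known bounds are
\begin{equation}\label{eq:known}
\tfrac12\kappa\beta\;\le\;Z\;\le\;\tfrac14\kappa(1-a)^2\qquad\mbox{for almost every seed.}
\end{equation}
The upper bound is Kantorovich's. The lower bound is \cite[Theorem 1.3]{Yu}, which also identifies it as the essential infimum when $\beta>0$. The main theorem on the average ROC, \cite[Theorem 1.2]{Yu}, states that, as $\kappa\to\infty$, $\overline\rho\to0$ if $\beta=0$, and $\overline\rho\to1$ if $\beta$ is bounded away from $0$. By \eqref{eq:known}, the second conclusion persists whenever $\kappa\beta\to\infty$.

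\subsection{Main results}
Throughout, the dimension $n\ge2$ is fixed, and limits are taken along an arbitrary sequence of spectra with $\kappa\to\infty$. Split the indices into $I_+=\{i:\lambda_i\ge(1+a)/2\}$ and its complement $I_-$. The two halves of the spectrum have widths
\[
b_+=\max_{i\in I_+}(1-\lambda_i),\qquad b_-=\max_{i\in I_-}(\lambda_i-a).
\]
Define
\begin{equation}\label{eq:chi}
\chi:=\tau+\frac{\kappa^2b_-^2}{\tau},\qquad\mbox{where}\quad \tau:=\frac1\kappa+\kappa^3b_+^2 .
\end{equation}

\begin{theorem}\label{thm:Main}
(i) The average ROC tends to $0$ if and only if $\chi\to0$.

(ii) The average ROC tends to $1$ if and only if $\chi\to\infty$.

(iii) There are positive constants $c_n,C_n,\chi_n$, depending only on $n$, such that every spectrum with $\chi\le\chi_n$ satisfies
\[
c_n\sqrt\chi\;\le\;\overline\rho\;\le\;C_n\sqrt\chi\,\log(1/\chi).
\]
\end{theorem}

Yu's two cases correspond to $\chi=1/\kappa$ and $\chi\gtrsim\kappa$. Neither bound in (iii) can be improved (Remark~\ref{rem:sharp}). Here are two consequences of the theorem.
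\begin{itemize}
\item If there is one intermediate eigenvalue, at distance $b$ from $\{a,1\}$, then $\chi=\kappa^{-1}+\kappa^3b^2$. The transition is therefore at $b\asymp\kappa^{-3/2}$, and Proposition~\ref{prop:window} gives the limit law of the ROC there. In the range $\kappa^{-3/2}\ll b\ll\kappa^{-1}$, \emph{the essential best case ROC tends to $0$ while the average ROC tends to $1$}.
\item \emph{A second intermediate eigenvalue can undo the slowdown caused by the first.} For the spectrum $(1,1,a+\kappa^{-5/4},a)$ we have $\chi\sim\kappa^{1/2}$, so $\overline\rho\to1$. For $(1,1-\kappa^{-13/8},a+\kappa^{-5/4},a)$ we have $\chi\sim2\kappa^{-1/4}$, so $\overline\rho\to0$.
\end{itemize}

When $\beta$ is small, the two sides of \eqref{eq:known} are far apart. Our second result locates the typical seed between them. Suppose that
\begin{equation}\label{eq:exponents}
-\log_\kappa\lambda_i\to\gamma_i\in[0,1],\qquad -\log_\kappa|\lambda_i-\lambda_j|\to\delta_{ij}\in[0,\infty],
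\end{equation}
with $-\log_\kappa0=\infty$. Every sequence of spectra has a subsequence of this kind. Starting from $u_i^{(0)}=2\gamma_i$, define
\begin{equation}\label{eq:minplus}
g_i^{(k)}=\min_j\big(u_j^{(k)}+\delta_{ij}\big),\qquad
e_k=\min_i\big(u_i^{(k)}+2g_i^{(k)}\big),\qquad
u_i^{(k+1)}=u_i^{(k)}+2g_i^{(k)}-e_k .
\end{equation}
All these numbers are finite, since $\min(\delta_{i1},\delta_{in})=0$ for each $i$. Put $\theta=\min_i(\delta_{1i}+\delta_{in})\in[0,\infty]$.

\begin{theorem}\label{thm:Exponent}
Under \eqref{eq:exponents}, the sequence $e_k$ is non-increasing with a limit $e_\infty\ge0$, and
\[
\frac{\log Z}{\log\kappa}\;\longrightarrow\;E:=1-e_\infty\qquad\mbox{in $\mu$-probability.}
\]
Moreover $0\le e_{2k}-e_\infty\le10/(k+1)$ for all $k$, and $e_\infty=e_k$ as soon as $e_k\le\theta$.
\end{theorem}

For comparison, \eqref{eq:known} only confines the exponent to the interval $[1-\theta,1]$. In dimension three, $E$ has a closed form.

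\begin{theorem}\label{thm:3D}
Let $n=3$ and fix $\gamma>0$.

(i) If $\lambda_2=1-\kappa^{-\gamma}$, or if $\lambda_2=a+\kappa^{-\gamma}$ with $\gamma\ge1$, then $E=1-2\dist(1,\gamma\bZ)$.

(ii) Let $\gamma<1$, and let $\lambda_2=a+\kappa^{-\gamma}$ or $\lambda_2=\kappa^{-\gamma}$. Run the Euclidean algorithm
\[
t_0=2-\gamma,\quad t_1=\gamma,\qquad t_{j-1}=q_jt_j+t_{j+1},\quad q_j\in\bZ,\quad 0\le t_{j+1}<t_j,
\]
stopping if a remainder vanishes. If $q_j$ is the first odd quotient, then $E=1-\gamma+t_j-t_{j+1}$. If all quotients are even, then $E=1-\gamma$.
\end{theorem}

In case (ii), the typical seed thus has the worst case exponent exactly when $1/\gamma$ is an integer. It has the essential best case exponent exactly when all partial quotients of $2/\gamma-1$ are even, as happens for $\gamma=2-\sqrt2$. The following table lists some values; the worst case exponent is always $1$.

\begin{center}
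\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
$\gamma$ & $1/2$ & $4/7$ & $3/5$ & $2/3$ & $1$ & $5/4$ & $3/2$ & $2$\\
\hline
essential best case, $1-\gamma$ & $1/2$ & $3/7$ & $2/5$ & $1/3$ & $0$ & $-1/4$ & $-1/2$ & $-1$\\
$E$ for $\lambda_2=1-\kappa^{-\gamma}$ & $1$ & $5/7$ & $3/5$ & $1/3$ & $1$ & $1/2$ & $0$ & $-1$\\
$E$ for $\lambda_2=a+\kappa^{-\gamma}$ & $1$ & $3/7$ & $3/5$ & $1/3$ & $1$ & $1/2$ & $0$ & $-1$\\
\hline
\end{tabular}
\end{center}

\begin{remark}\normalfont
The lower bound in \eqref{eq:known} goes back to Akaike \cite{Akaike}, who proved it under a condition on the whole orbit; see also Nocedal, Sartenaer and Zhu \cite{NSZ}. Pronzato, Wynn and Zhigljavsky \cite{PWZ} determined which limiting zigzags are stable and studied their distribution by simulation. They point out that the limit is hard to predict from the seed. Yu \cite{Yu} removed Akaike's condition for almost all seeds. The recent work of Colbrook, Stepaniants and Townsend \cite{CST} on Forsythe's conjecture \cite{Forsythe} concerns the existence of limiting directions for restarted conjugate gradients. The theorems in these works describe which limits can occur. Ours describe, in the ill-conditioned regime, which limit a random seed selects.
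\end{remark}

\noindent{\bf Organization of the proofs.} Section~\ref{sec:T} recalls Akaike's dynamical system and proves the two estimates on which the paper rests. Theorems~\ref{thm:Main}, \ref{thm:Exponent} and \ref{thm:3D} are proved in Sections~\ref{sec:clusters}, \ref{sec:exponent} and \ref{sec:3D}, respectively. Appendix~\ref{app:poly} contains two elementary lemmas on polynomials.

\section{Akaike's Map and the Limit Variance}\label{sec:T}
From now on, seeds are unit vectors with no zero coordinate. Following \cite{Akaike}, attach to $\lambda_i$ the probability
\[
p_i^{(k)}=(\lambda_ix_i^{(k)})^2\Big/\sum_j(\lambda_jx_j^{(k)})^2 .
\]
For a function $\phi(t)$, write $\langle\phi\rangle_k=\sum_ip_i^{(k)}\phi(\lambda_i)$. Let $m_k=\langle t\rangle_k$ be the mean and $v_k=\langle(t-m_k)^2\rangle_k$ the variance. The step size is $1/m_k$, so one step of GD induces the map
\begin{equation}\label{eq:T}
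p_i^{(k+1)}=p_i^{(k)}\,(\lambda_i-m_k)^2/v_k .
\end{equation}
By induction, $p_1^{(k)},p_n^{(k)}>0$, $a<m_k<1$ and $v_k>0$ for all $k$.

\begin{theorem}[Akaike \cite{Akaike}; see also {\cite[Theorem 3]{PWZ}}]\label{thm:Akaike}
There is $s=s(x)\in(0,1)$ such that the total masses given by $p^{(k)}$ to the eigenvalues $1$ and $a$ tend to $1-s$ and $s$ along even $k$, and to $s$ and $1-s$ along odd $k$.
\end{theorem}

Hence $v_k\to V:=s(1-s)(1-a)^2$, and $\langle t\rangle_k\langle1/t\rangle_k\to1+\kappa V$. Since
$\|x^{(k+1)}\|_A^2/\|x^{(k)}\|_A^2=1-1/(\langle t\rangle_k\langle1/t\rangle_k)$, we obtain
\begin{equation}\label{eq:ZV}
Z=\kappa V .
\end{equation}

\noindent{\bf An upper bound for the limit variance.} Akaike observed that $v_k$ is non-decreasing, so each $v_k$ bounds $V$ from below. We show that each $v_k$ also gives a bound from above.

\begin{proposition}\label{prop:V}
For every spectrum, every seed and every $k\ge0$,
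\[
v_k\;\le\;V\;\le\;v_k+4\beta+\frac{\beta^2}{4v_k}\;\le\;3\Big(v_k+\frac{\beta^2}{v_k}\Big).
\]
\end{proposition}
\pf
Put
\[
Q_k(t)=(t-m_k)(t-m_{k+1}),\qquad w(t)=(1-t)(t-a),\qquad W_k=\langle w\rangle_k .
\]
On the spectrum, $0\le w\le\beta$. Two applications of \eqref{eq:T} give
\begin{equation}\label{eq:twostep}
\langle\phi\,Q_k^2\rangle_k=v_kv_{k+1}\langle\phi\rangle_{k+2}.
\end{equation}
We have $\langle Q_k\rangle_k=v_k$ and $\langle(t-m_k)Q_k\rangle_k=v_k\langle t-m_{k+1}\rangle_{k+1}=0$. So $P:=Q_k-v_k$ is orthogonal to all affine functions with respect to $p^{(k)}$. As $P+w$ is affine,
\[
\langle P^2\rangle_k=-\langle wP\rangle_k=\langle(\beta/2-w)P\rangle_k\le\tfrac12\beta\,\langle P^2\rangle_k^{1/2}.
\]
Taking $\phi=1$ in \eqref{eq:twostep}, we conclude that
\begin{equation}\label{eq:increment}
0\le v_k(v_{k+1}-v_k)=\langle P^2\rangle_k\le\beta^2/4 .
\end{equation}
Next take $\phi=w-W_k$ in \eqref{eq:twostep} and expand $Q_k^2=P^2+2v_kP+v_k^2$:
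\[
v_kv_{k+1}(W_{k+2}-W_k)=\langle(w-W_k)P^2\rangle_k-2v_k\langle P^2\rangle_k\le(\beta-2v_k)\langle P^2\rangle_k .
\]
By \eqref{eq:increment}, this says
\begin{equation}\label{eq:Lyapunov}
(2v_k-\beta)(v_{k+1}-v_k)\le v_{k+1}(W_k-W_{k+2}).
\end{equation}

Suppose first that $v_k\ge\beta$. For all $j\ge k$ we then have $2v_j-\beta\ge v_j$ and, by \eqref{eq:increment}, $v_{j+1}\le\frac54v_j$. So \eqref{eq:Lyapunov} gives $v_{j+1}-v_j\le\frac54(W_j-W_{j+2})$. Summing over $j\ge k$,
\begin{equation}\label{eq:tail}
V-v_k\le\tfrac54(W_k+W_{k+1})\le\tfrac52\beta .
\end{equation}
Now suppose that $v_k<\beta$. Either $V\le\beta$, or there is $j\ge k$ with $v_j<\beta\le v_{j+1}$. In the latter case \eqref{eq:increment} gives $v_{j+1}\le\beta+\beta^2/(4v_k)$, and \eqref{eq:tail} at the index $j+1$ gives $V\le\frac72\beta+\beta^2/(4v_k)$.

This proves the middle inequality in all cases. The last one follows from $2\beta\le v_k+\beta^2/v_k$.
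\eop

The equality in \eqref{eq:increment} is known; see \cite[\S2.4]{PWZ}. An expansion of $Q_k^2$ is also used in \cite[Lemma 2.1]{CST}, to bound the movement of the orthogonal polynomials by the increments of the variance. In \eqref{eq:Lyapunov} the estimate goes the other way, and its constants are absolute.

\gap
\noindent{\bf Absence of cancellation.} The only subtraction in \eqref{eq:T} is in the sum
$\lambda_i-m_k=\sum_jp_j^{(k)}(\lambda_i-\lambda_j)$. We show that, for most seeds, this sum is comparable to
\[
d_i^{(k)}:=\sum_jp_j^{(k)}|\lambda_i-\lambda_j| .
\]

\begin{proposition}\label{prop:nocancel}
(a) For almost every seed, $p_i^{(k)}>0$ for all $i$ and $k$.

(b) Given $n$, $k$ and $\varepsilon>0$, there is $c>0$, independent of the spectrum, such that for every $i$
\[
\mu\big\{x:\;c\,d_i^{(k)}\le|\lambda_i-m_k|\le d_i^{(k)}\big\}\ge1-\varepsilon .
\]
\end{proposition}
\pf
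Let $z_j=x_j^2$. Define polynomials in $z$ by
\[
F_i^{(0)}=\lambda_i,\qquad G_i^{(k)}=\sum_j(\lambda_i-\lambda_j)\,z_j\,(F_j^{(k)})^2,\qquad F_i^{(k+1)}=F_i^{(k)}G_i^{(k)} .
\]
The polynomials $F_i^{(k)}$ and $G_i^{(k)}$ are homogeneous, of degrees $(3^k-1)/2$ and $3^k$. Let $N_k=\sum_jz_j(F_j^{(k)})^2$. Induction on \eqref{eq:T} gives $N_{k+1}=N_k^3v_k>0$ and
\[
p_i^{(k)}=z_i(F_i^{(k)})^2/N_k,\qquad \lambda_i-m_k=G_i^{(k)}/N_k .
\]
For each $i$, some $\lambda_j$ differs from $\lambda_i$. By Lemma~\ref{lem:parity} and induction, none of the $F_i^{(k)}$, $G_i^{(k)}$ is therefore the zero polynomial. This proves (a).

The upper bound in (b) is the triangle inequality. For the lower bound, let $\|\cdot\|$ be the maximum norm on the simplex $\{z\ge0,\ \sum_jz_j=1\}$. By Lemma~\ref{lem:parity},
\[
N_kd_i^{(k)}=\sum_j|\lambda_i-\lambda_j|\,z_j(F_j^{(k)})^2\le\max_j|\lambda_i-\lambda_j|\,\|F_j^{(k)}\|^2\le C\|G_i^{(k)}\|,
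\]
where $C$ depends only on $n$ and $k$. Hence $|\lambda_i-m_k|/d_i^{(k)}\ge|G_i^{(k)}(z)|/(C\|G_i^{(k)}\|)$, and Lemma~\ref{lem:small} completes the proof.
\eop

\begin{remark}\normalfont
Part (a) and Akaike's original argument give a short proof of the lower bound in \eqref{eq:known}, which we use below. Theorem~\ref{thm:Akaike} shows that $Q_k\to V-w$. For a seed as in (a), it follows that $p_i^{(k+2)}/p_i^{(k)}\to(1-w(\lambda_i)/V)^2$. This limit cannot exceed $1$, so $w(\lambda_i)\le2V$ for all $i$.
\end{remark}

\subsection{An overview of the proofs}
By Proposition~\ref{prop:V}, once $v_k$ is at least of the order of $\beta$, the remaining steps change it only by a bounded factor. This reduces a question about the limit to a question about finitely many steps.

For Theorem~\ref{thm:Main}, the bound \eqref{eq:known} leaves only spectra made of two clusters of width $O(1/\kappa)$. For these, two steps suffice. The first step detects the width of the upper cluster and the second that of the lower one, which explains the nested form of \eqref{eq:chi}.

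For Theorem~\ref{thm:Exponent}, Proposition~\ref{prop:nocancel} lets us follow any fixed number of steps by keeping only the largest term of each sum. It then remains to show that the order of $v_k$ comes within $O(1/k)$ of that of $\beta$, or passes it.

\section{Analysis of Two Clusters and Proof of Theorem~\ref{thm:Main}}\label{sec:clusters}
Let $b=\max(b_+,b_-)$. Then $(1-a)b/2\le\beta\le b$. From \eqref{eq:chi} we have $\chi\ge\tau\ge\max(a,2\kappa b_+)$ and $\chi\ge2\kappa b_-$, and therefore
\begin{equation}\label{eq:elementary}
2\kappa b\le\chi,\qquad \kappa^2b^2\le\tau\chi,\qquad a\chi\le a^2+2\kappa^2b^2 .
\end{equation}

For a seed $x$, let $\omega=\min_ix_i^2$ and $X_\pm=\sum_{i\in I_\pm}x_i^2$. Let $\sigma_\pm^2$ be the variance of $(\lambda_i)_{i\in I_\pm}$ under the weights $x_i^2/X_\pm$. Define
\begin{equation}\label{eq:Zk}
Z_0=\frac{aX_-}{X_+},\qquad Z_1=Z_0+\frac{\kappa^2\sigma_+^2}{Z_0},\qquad Z_2=Z_1+\frac{\kappa^2\sigma_-^2}{Z_1}.
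\end{equation}
Clearly $\omega\le X_\pm\le1$ and $\sigma_\pm^2\le b_\pm^2$. Keeping only the two end points of a cluster in the sum defining its variance gives $\sigma_\pm^2\ge\omega b_\pm^2/(2X_\pm)$. Substituting in \eqref{eq:Zk},
\begin{equation}\label{eq:Zbounds}
\tfrac12\omega\tau\le Z_1\le\tau/\omega,\qquad \tfrac12\omega^2\chi\le Z_2\le2\chi/\omega .
\end{equation}

\begin{lemma}\label{lem:two}
Let $K\ge1$. There are positive constants $\kappa_0,c,C$, depending only on $K$, such that
\begin{equation}\label{eq:Zchi}
c\,\omega^2\chi\;\le\;\kappa v_2\;\le\;Z\;\le\;C\chi/\omega
\end{equation}
whenever $\kappa\ge\kappa_0$, $\kappa b\le K$ and $a\chi\le K\omega$. Furthermore, if the seed is fixed, $\kappa\to\infty$ and $\kappa b\to0$, then $\kappa v_2/Z_2\to1$.
\end{lemma}
\pf
In this proof, the constants implied by $\asymp$ and $\lesssim$ depend only on $K$.

We first examine one step of \eqref{eq:T}. Let $(I,J)$ be $(I_+,I_-)$ or $(I_-,I_+)$. Let $\epsilon$ be the current mass of $J$, and put $r=\epsilon/(1-\epsilon)$. Let $s_I^2,s_J^2$ be the conditional variances on $I$ and $J$, and let $D\in[1-a-2b,1]$ be the distance between the conditional means. The overall mean $m$ is at distance $\epsilon D$ from the conditional mean on $I$, and $(1-\epsilon)D$ from that on $J$. So the current variance $v$, and the ratio $r'$ of the mass of $I$ to the mass of $J$ after the step, are
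\[
v=\epsilon(1-\epsilon)D^2+(1-\epsilon)s_I^2+\epsilon s_J^2,\qquad
r'=\frac1r\cdot\frac{\epsilon^2D^2+s_I^2}{(1-\epsilon)^2D^2+s_J^2}.
\]
Suppose that $r\lesssim1$ and that $\kappa$ is large in terms of $K$. Then $1-\epsilon\asymp1$, $\epsilon\asymp r$, $D\asymp1$ and $s_J\le b\le K/\kappa$, so
\begin{equation}\label{eq:onestep}
v\asymp r+s_I^2,\qquad r'\asymp r+s_I^2/r .
\end{equation}
For $i\in J$, the distance $|\lambda_i-m|$ is within $b$ of $(1-\epsilon)D$, and hence is $\asymp1$. The step thus changes the conditional weights on $J$ by factors $\asymp1$. The same is true of $s_J^2$, because the variance under weights $\pi_i$ equals $\sum_{i<j}\pi_i\pi_j(\lambda_i-\lambda_j)^2$.

We apply this with $I=I_+$ for $k=0,2$ and $I=I_-$ for $k=1$, writing $r_k$ for the value of $r$. We have $\lambda_i\asymp1$ on $I_+$ and $\lambda_i\asymp a$ on $I_-$. So $r_0\asymp aZ_0$, and the conditional variances of $p^{(0)}$ are $\asymp\sigma_\pm^2$. By \eqref{eq:Zbounds},
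\[
aZ_0\le aZ_1\le aZ_2\le2a\chi/\omega\le2K .
\]
Hence \eqref{eq:onestep} applies successively, and gives
\[
r_1\asymp aZ_0+\frac{\sigma_+^2}{aZ_0}=aZ_1,\qquad r_2\asymp aZ_1+\frac{\sigma_-^2}{aZ_1}=aZ_2 .
\]
By \eqref{eq:elementary} and \eqref{eq:Zbounds}, every conditional variance is at most
\begin{equation}\label{eq:bsmall}
b^2\le a^2\tau\chi\le(2a\chi/\omega)\,aZ_1\le2K\,aZ_1 .
\end{equation}
So \eqref{eq:onestep} also gives $\kappa v_1\asymp Z_1$ and $\kappa v_2\asymp Z_2$.

The first two inequalities in \eqref{eq:Zchi} now follow from \eqref{eq:Zbounds} and $v_2\le V$. For the third, use Proposition~\ref{prop:V} with $k=1$:
\[
Z\lesssim Z_1+\frac{\kappa^2b^2}{Z_1}\le\frac\tau\omega+\frac{2\tau\chi}{\omega\tau}\le\frac{3\chi}\omega .
\]

Finally, fix the seed and let $\kappa\to\infty$, $\kappa b\to0$. Then $a\chi/\omega\to0$ by \eqref{eq:elementary}, so $r_0,r_1,r_2\to0$, and $b^2=o(aZ_1)$ by \eqref{eq:bsmall}. Also $D\to1$, $\lambda_i\to1$ on $I_+$, and $\lambda_i/a\to1$ on $I_-$. Each relation $\asymp$ above then becomes an equality up to a factor $1+o(1)$.
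\eop

\noindent{\bf Proof of Theorem~\ref{thm:Main}.}
The set $\Omega=\{x\in\bS^{n-1}:\omega\ge1/(2n)\}$ has positive measure.

We begin with (iii). Take $K=1$ in Lemma~\ref{lem:two}, with $C\ge1$, and put $\chi_n=\min(1/\kappa_0,1/(2n))$. If $\chi\le\chi_n$, then $\kappa\ge1/\chi\ge\kappa_0$ and $\kappa b\le1$. So \eqref{eq:Zchi} holds for all seeds with $\omega\ge a\chi$. These include all of $\Omega$, which gives the lower bound.

For the upper bound, every seed satisfies $\rho^\ast\le\sqrt{C\chi/\omega}$. This follows from \eqref{eq:Zchi} if $\omega\ge a\chi$, and otherwise the right-hand side exceeds $1$. Since $\mu\{\omega<t^2\}\le n\,\mu\{|x_1|<t\}=O_n(t)$, there is a constant $C_n'$ such that
\[
\overline\rho=\int_0^1\mu\{\rho^\ast>t\}\,dt\le\int_0^1\min\big(1,C_n'\sqrt\chi/t\big)\,dt\le C_n\sqrt\chi\,\log(1/\chi).
\]

For (i) and (ii), note that every subsequence has a further subsequence along which $\chi$ and $\kappa b$ have limits in $[0,\infty]$. It is therefore enough to prove the following three statements for such subsequences.
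\begin{itemize}
\item \emph{If $\chi\to0$, then $\overline\rho\to0$.} This follows from (iii).
\item \emph{If $\chi$ has a limit in $(0,\infty)$, then $\overline\rho$ stays away from both $0$ and $1$.} By \eqref{eq:elementary}, $\kappa b$ is bounded. So Lemma~\ref{lem:two} eventually applies on all of $\Omega$ with a single $K$, and confines $Z$ there to a compact subset of $(0,\infty)$.
\item \emph{If $\chi\to\infty$, then $\overline\rho\to1$.} If $\kappa b\to\infty$, then $\kappa\beta\to\infty$ and we use \eqref{eq:known}. Otherwise $\kappa b$ is bounded, and by \eqref{eq:elementary} so is $a\chi$. Lemma~\ref{lem:two} then applies to each fixed seed, with $K$ depending on the seed, and shows that $Z\to\infty$. Dominated convergence gives the statement.
\end{itemize}
This completes the proof.
\eop

\begin{remark}\label{rem:sharp}\normalfont
Both bounds in (iii) are attained, up to constants, with two distinct eigenvalues. In that case $\chi=a$ and $Z=\kappa v_0=a(1-a)^2X_+X_-/(X_++a^2X_-)^2$. If $\lambda_1$ is simple, then $\rho^\ast\asymp\sqrt a/|x_1|$ for $\sqrt a\le|x_1|\le1/2$, so $\overline\rho\asymp\sqrt a\log(1/a)$. If $\lambda_1$ is multiple, then $X_+^{-1/2}$ is integrable, and $\rho^\ast\le\sqrt{a/X_+}$ gives $\overline\rho\asymp\sqrt a$.
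\end{remark}

\noindent{\bf The transition window.} The same calculation gives the ROC seed by seed.

\begin{proposition}\label{prop:window}
If $\kappa\to\infty$ and $\kappa b\to0$, then $\rho^\ast-\sqrt{Z_2/(1+Z_2)}\to0$ for every seed with no zero coordinate.
\end{proposition}
\pf
By \eqref{eq:Zchi} and \eqref{eq:elementary}, eventually $\kappa v_2\ge2c\,\omega^2\kappa b$. So Proposition~\ref{prop:V} gives
\[
0\le Z-\kappa v_2\le4\kappa b+\frac{\kappa^2b^2}{4\kappa v_2}\to0 .
\]
Also $\kappa v_2/Z_2\to1$ by Lemma~\ref{lem:two}. The function $\sqrt{z/(1+z)}$ is uniformly continuous both in $z$ and in $\log z$, and the result follows.
\eop

For example, if $\lambda=(1,1-h\kappa^{-3/2},a)$ with $h>0$ fixed, then
\[
\rho^\ast(x,\lambda)\to\frac{h\,|x_1x_2|}{\sqrt{h^2x_1^2x_2^2+(x_1^2+x_2^2)x_3^2}} .
\]
As $h$ runs over $(0,\infty)$, the limit of the average ROC takes every value in $(0,1)$.

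\section{Proof of Theorem~\ref{thm:Exponent}}\label{sec:exponent}
Let $Y\ge0$ be a function of the seed and the spectrum. We say that $Y$ \textbf{has order} $u\in(-\infty,\infty]$ if $-\log_\kappa Y\to u$ in probability. Orders add under multiplication, and a finite sum of non-negative terms has the least of their orders. If $Y\le Y'$ and both have orders, then the order of $Y$ is at least that of $Y'$. By \eqref{eq:exponents}, $\beta$ has order $\theta$.

Passing from a subtraction-free recursion to its min-plus version in this way is the familiar device of ultradiscretization \cite{TTMS}. Proposition~\ref{prop:nocancel} allows us to apply it to \eqref{eq:T}, which is not subtraction-free.

\gap
\noindent{\bf Claim I}: For each fixed $k$, $p_i^{(k)}$ has order $u_i^{(k)}$, both $d_i^{(k)}$ and $|\lambda_i-m_k|$ have order $g_i^{(k)}$, and $v_k$ has order $e_k$.

\gap
The weight $p_i^{(0)}=\lambda_i^2x_i^2/\sum_j\lambda_j^2x_j^2$ has order $2\gamma_i$. Suppose that the $p_j^{(k)}$ have the stated orders. Then $d_i^{(k)}$ has order $g_i^{(k)}$, and by Proposition~\ref{prop:nocancel}(b) so does $|\lambda_i-m_k|$. Hence $v_k=\sum_ip_i^{(k)}(\lambda_i-m_k)^2$ has order $e_k$, and by \eqref{eq:T}, $p_i^{(k+1)}$ has order $u_i^{(k+1)}$. This proves the claim.

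Since $p_i^{(k)}\le1$ and $v_k\le v_{k+1}\le1$, it follows that $u_i^{(k)}\ge0$ and $e_k\ge e_{k+1}\ge0$. In particular $e_\infty$ exists.

\gap
\noindent{\bf Claim II}: The numbers $\ell_i^{(k)}:=e_k-g_i^{(k)}-g_i^{(k+1)}$ are non-negative.

\gap
By the Cauchy--Schwarz inequality and \eqref{eq:T},
\[
v_k^2=\big\langle(t-m_k)(t-\lambda_i)\big\rangle_k^2\le\big\langle|t-\lambda_i|\big\rangle_k\,\big\langle(t-m_k)^2|t-\lambda_i|\big\rangle_k=d_i^{(k)}\,v_k\,d_i^{(k+1)} .
\]
Thus $v_k\le d_i^{(k)}d_i^{(k+1)}$, and the claim follows by taking orders.

\gap
\noindent{\bf Claim III}: $e_{2k}\le\theta+5/(k+1)$ for all $k\ge0$.

\gap
We may assume that $\theta<\infty$. Choose $i^\ast$ with $\theta=\delta_{1i^\ast}+\delta_{i^\ast n}$, and let $J=\{1,i^\ast,n\}$. Let $Q_k$ and $w$ be as in the proof of Proposition~\ref{prop:V}. The function $Q_k+w$ is affine and agrees with $Q_k$ at $a$ and $1$. Therefore
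\[
w(\lambda_{i^\ast})\le|Q_k(\lambda_{i^\ast})|+\max\big(|Q_k(1)|,|Q_k(a)|\big)\le2\max_{i\in J}|Q_k(\lambda_i)| .
\]
Taking orders, we find that $g_i^{(k)}+g_i^{(k+1)}\le\theta$ for some $i\in J$. Together with Claim II, this gives
\begin{equation}\label{eq:ell}
\sum_{i\in J}\ell_i^{(k)}\ge e_k-\theta .
\end{equation}
Two steps of \eqref{eq:minplus} give
\[
u_i^{(k+2)}+e_{k+2}\le u_i^{(k+2)}+e_{k+1}=u_i^{(k)}+e_k-2\ell_i^{(k)} .
\]
So, by \eqref{eq:ell}, the non-negative numbers $\Phi_k=\sum_{i\in J}(u_i^{(k)}+e_k)$ satisfy
\[
\Phi_{k+2}\le\Phi_k-2(e_k-\theta).
\]
Initially $u_1^{(0)}=0$ and $u_i^{(0)}\le2$ for all $i$. Also $g_n^{(0)}=0$, so $e_0\le2$. Hence $\Phi_0\le10$. Summing over the indices $0,2,\dots,2k$ and using the monotonicity of $e_j$, we get $2(k+1)(e_{2k}-\theta)\le10$, as claimed.

\gap
We can now finish the proof. By Proposition~\ref{prop:V}, for all $j\ge k$,
\begin{equation}\label{eq:sandwich}
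v_k\le v_j\le V\le3(v_k+\beta^2/v_k).
\end{equation}
The left end has order $e_k$. The right end has order $\min(e_k,2\theta-e_k)=e_k-2(e_k-\theta)_+$, where $y_+=\max(y,0)$. Comparing with the order of $v_j$ and letting $j\to\infty$, we get
\[
e_k-2(e_k-\theta)_+\le e_\infty\le e_k .
\]
With Claim III, this proves the last sentence of the theorem. Claim III also shows that the orders of both ends of \eqref{eq:sandwich} are as close to $e_\infty$ as we please when $k$ is large. So $V$ has order $e_\infty$, and $Z=\kappa V$ has order $e_\infty-1$.
\eop

\begin{remark}\label{rem:constants}\normalfont
Suppose that $\lambda_i\asymp\kappa^{-\gamma_i}$ and $|\lambda_i-\lambda_j|\asymp\kappa^{-\delta_{ij}}$, with $\kappa^{-\infty}=0$. The induction in Claim I then shows that $\log(\kappa^{e_k}v_k)$ is bounded in probability for each $k$. If $e_k\le\theta$ for some $k$, it follows from \eqref{eq:sandwich} that $\log(Z/\kappa^E)$ is bounded in probability. In this case the factor $\kappa^{o(1)}$ can be dropped.
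\end{remark}

\section{Analysis in 3-D and Proof of Theorem~\ref{thm:3D}}\label{sec:3D}
In every case of the theorem, two eigenvalues form a pair with $\delta_{ij}=\gamma$, and the remaining one has $\delta_{ij}=0$ with each member of the pair. Thus $\theta=\gamma$. By Theorem~\ref{thm:Exponent}, we may stop as soon as $e_k\le\gamma$.

The recursion \eqref{eq:minplus} is symmetric in the two members of the pair. We write $u^{(k)}$ as $[h;y,y']$, where $h$ belongs to the lone eigenvalue and $y,y'$ belong to the pair, in either order. Direct substitution gives two rules:
\begin{align}
[0;y,y']&\mapsto[y;0,y'-y], && e=y\quad(\mbox{for }y\le y'),\label{eq:rule1}\\
[h;0,y]&\mapsto\big[h-e;\;2\min(h,y+\gamma)-e,\;y+2\min(h,\gamma)-e\big], && e=\min(h,y+2\gamma).\label{eq:rule2}
\end{align}
Here $e$ is the value of $e_k$ for the state on the left.

\gap
\noindent{\bf Proof of (i).} If $\lambda_2=1-\kappa^{-\gamma}$, the initial state is $[2;0,0]$. If $\lambda_2=a+\kappa^{-\gamma}$ with $\gamma\ge1$, it is $[0;2,2]$, which \eqref{eq:rule1} sends to $[2;0,0]$. Consider, then, a state $[h;0,0]$.
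\begin{itemize}
\item If $h\ge2\gamma$, the next state is $[h-2\gamma;0,0]$.
\item If $\gamma<h<2\gamma$, the next state is $[0;2\gamma-h,2\gamma-h]$. It has $e=2\gamma-h<\gamma$, and we stop.
\item If $h\le\gamma$, then $e=h$, and we stop.
\end{itemize}
Hence $e_\infty=\dist(2,2\gamma\bZ)=2\dist(1,\gamma\bZ)$.

\gap
\noindent{\bf Proof of (ii).} For $0<\eta\le\gamma$ and $\xi\ge\eta$, define the state
\[
S(\xi,\eta)=[\gamma+\eta;\,0,\,\xi-\eta].
\]
The initial state is $[0;2\gamma,2]$, which \eqref{eq:rule1} sends to $S(2-\gamma,\gamma)=S(t_0,t_1)$. By \eqref{eq:rule2}, $S(\xi,\eta)$ has $e=\gamma+\eta$, and its successor is
\[
\big[0;\;\gamma+\min(\eta,2\xi-3\eta),\;\gamma+\xi-2\eta\big].
\]
Applying \eqref{eq:rule1} to this successor gives three cases.
\begin{itemize}
\item If $\xi\ge3\eta$, two steps take $S(\xi,\eta)$ to $S(\xi-2\eta,\eta)$.
\item If $2\eta<\xi<3\eta$, two steps take $S(\xi,\eta)$ to $S(\eta,\xi-2\eta)$.
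\item If $\eta\le\xi\le2\eta$, the successor has $e=\gamma+\xi-2\eta\le\gamma$, and we stop.
\end{itemize}

Suppose that we have reached $S(t_{j-1},t_j)$. If $q_j$ is odd, repeating the first case leads to $S(t_j+t_{j+1},t_j)$, and the third case gives $e_\infty=\gamma-t_j+t_{j+1}$.

If $q_j$ is even, repeating the first case leads to $S(2t_j+t_{j+1},t_j)$. When $t_{j+1}=0$, the third case gives $e_\infty=\gamma$. When $t_{j+1}>0$, the second case takes us to $S(t_j,t_{j+1})$, and the process continues.

Finally, if the algorithm never stops and all quotients are even, then $e_k$ takes all the values $\gamma+t_j$. Since $t_j\le t_{j-1}/2$, these tend to $\gamma$, and again $e_\infty=\gamma$.
\eop

By Remark~\ref{rem:constants}, $Z$ is of exact order $\kappa^E$ in probability, except possibly in this last, non-terminating case. For instance, when $\lambda=(1,2a,a)$ the essential best case ROC tends to $1/\sqrt3$, whereas the typical iteration count is of order $\kappa$.

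\section{Conclusion and Open Questions}
In a fixed dimension, whether ill-conditioning makes exact line search GD fast or slow on average is decided by three numbers: $\kappa$ and the widths of the two halves of the spectrum. The exponent of the typical iteration count is given by the recursion \eqref{eq:minplus}. Already in dimension three, it can equal the worst case exponent, equal the essential best case exponent, or lie strictly between them.

Several questions remain. Theorem~\ref{thm:Exponent} describes typical seeds and does not give the order of $1-\overline\rho$, to which rare fast seeds may contribute. Proposition~\ref{prop:window} does not give the limit law when $\chi$ and $\kappa b_-$ are both of order one, which can happen for $n\ge4$. We also do not know a closed form for $E$ when $n\ge4$.

Lastly, one may let $n$ grow with $\kappa$. Proposition~\ref{prop:V} and Lemma~\ref{lem:two} are free of the dimension, but a criterion must then involve multiplicities. Indeed, with two distinct eigenvalues, $\lambda_1$ simple and $n\asymp\kappa^2$, the formula in Remark~\ref{rem:sharp} gives $\overline\rho\to1$ although $\chi\to0$.

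\appendix
\section{Two Auxiliary Lemmas on Polynomials}\label{app:poly}
Let $\mathcal H_D$ be the finite-dimensional space of real homogeneous polynomials of degree $D$ in $z_1,\dots,z_n$. Give it the norm $\|F\|=\max\{|F(z)|:z\ge0,\ \sum_jz_j=1\}$. The first lemma is a quantitative form of the classical fact that a diagonal quadratic form with independent indeterminates as coefficients is anisotropic; see \cite{Lam} for background.

\begin{lemma}\label{lem:parity}
There is $C=C(n,D)$ such that, for all $c_1,\dots,c_n\in\bR$ and $F_1,\dots,F_n\in\mathcal H_D$,
\[
\max_j|c_j|\,\|F_j\|^2\le C\,\Big\|\sum_jc_jz_jF_j^2\Big\| .
\]
\end{lemma}
\pf
Absorbing $\sqrt{|c_j|}$ into $F_j$ and rescaling, we may assume that $c_j=\pm1$ and $\max_j\|F_j\|=1$. These data form a compact set, so it suffices to show that the sum is never the zero polynomial.

Order the monomials lexicographically. If $F_j\ne0$, the leading monomial of $z_jF_j^2$ has an odd exponent in $z_j$ and an even exponent in every other variable. The leading monomials of the non-zero terms are therefore distinct, and the largest of them cannot cancel.
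\eop

\begin{lemma}\label{lem:small}
For every $\varepsilon>0$ there is $t=t(n,D,\varepsilon)>0$ such that every non-zero $F\in\mathcal H_D$ satisfies
\[
\mu\big\{x\in\bS^{n-1}:|F(x_1^2,\dots,x_n^2)|\le t\|F\|\big\}\le\varepsilon .
\]
\end{lemma}
\pf
Otherwise there are $t_j\to0$ and $F_j$ of norm one with $\mu\{|F_j|\le t_j\}>\varepsilon$. Along a subsequence, $F_j\to F$ with $\|F\|=1$. The set $\{|F_j|\le t_j\}$ is contained in $\{|F|\le t_j+\|F-F_j\|\}$, whose measure tends to $\mu\{F=0\}$. But a non-zero homogeneous polynomial vanishes only on a null subset of the sphere, a contradiction.
\eop

\end{document}
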